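# Limits of the backward transfer entropy as a distance to hidden Markov models in discrete-time dynamics with independent noises

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The backward transfer entropy (BTE) was proposed as a measure of the distance from the dynamics of two systems $\mathcal X$ and $\mathcal Y$ to a hidden Markov model, meaning a dynamics with zero BTE. Here we find the limits of this interpretation for stationary Markov dynamics in discrete time, when the two systems have independent noises both in the dynamics and in the model. Let $\mathcal X$ have $q$ states and $\mathcal Y$ any finite number. We construct sensors whose BTE tends to zero as $q$ grows, while the relative entropy rate to the nearest model is $\frac12\ln q-o(1)$. We then fix the states of $\mathcal X$ and use the total variation distance between the laws of two consecutive states. For $q=2$, the largest distance compatible with BTE at most $\epsilon$ has order exactly $1/\ln(1/\epsilon)$. For each $q\ge3$, it does not tend to zero with $\epsilon$, and no linear combination of entropies that vanishes on the models does better. If the model may give $\mathcal X$ at least $3q$ states, the largest distance tends to zero if and only if $q\epsilon$ does.

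## Introduction

The transfer entropy (TE) measures the directed influence of one time series on another [1]. Ito [2] applied it to reversed time series and called the result the backward transfer entropy. He showed that BTE is a loss term in the second law of thermodynamics and in gambling, and that it vanishes exactly under a hidden Markov condition. He therefore interpreted its size as the distance from the dynamics to a hidden Markov model. The thermodynamic part of this theory was later extended to correlated noises [3].

The case of zero BTE appears in several fields. It holds when the present state of a sensor is a sufficient statistic for the signal, and in continuous time it gives the maximal sensory capacity [4, 5]. In probability theory, it is a form of the intertwining condition of Rogers and Pitman [6], also called exact lumpability. Approximate versions of that condition are used to bound errors in model reduction [7].

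There is good reason to read a small BTE as a small distance. A conditional mutual information of three classical variables equals the relative entropy to the nearest Markov chain (see Ref. [8]). Geiger *et al.* [9] gave a dynamical counterpart for lumpable chains, and its time reversal applies to BTE. However, the nearest model obtained in this way generally has correlated noises. It lies outside the class of dynamics for which Ref. [2] derives the second law, and it cannot be reached by adjusting the two transition probabilities separately.

Failures of such stability are known in other settings. A quantum state with small conditional mutual information can be far from all quantum Markov chains [8, 10]. Classically, consequences of several exact conditional independences can fail when the independences are only approximate [11, 12]. These classical results concern implied information inequalities and do not give the distances studied here.

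In this article, we ask whether a dynamics with independent noises and small BTE is close to one with independent noises and zero BTE. The answer depends sharply on the number of states. If $\mathcal X$ is restricted to two states, closeness holds, but only at a logarithmic rate. With three states it fails, because approximately collinear points in a plane cannot always be made exactly collinear. Furthermore, we find the scale of BTE below which additional states of $\mathcal X$ restore closeness.

## Results

**Setting.** We write $Z=(X,Y)$ and $Z'=(X',Y')$ for the states at times $k$ and $k+1$. A *pair law* is a finitely supported distribution $\mu(x,y,x',y')$ under which $Z$ and $Z'$ have the same marginal. It defines a stationary Markov chain, which may be periodic or reducible. The labels $y$ come from a fixed countably infinite set, so $\mathcal Y$ may use any finite number of states.

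Let $\mathcal M_q$ be the set of pair laws with $x,x'\in\{1,\dots,q\}$ and independent noises,

$$\mu(x,y,x',y')=\mu(x,y)\,P^{\mathcal X}(x'|x,y)\,P^{\mathcal Y}(y'|x,y).\tag{1}$$

This is Eq. (8) of Ref. [2] without delay. The one-step TE and BTE are

$$T(\mu):=I(X;Y'|Y),\qquad B(\mu):=I(X';Y|Y').\tag{2}$$

We call the members of $\mathcal H_q:=\{\nu\in\mathcal M_q:B(\nu)=0\}$ *hidden Markov dynamics*.

Nothing is lost by using one step. Every BTE in Eq. (6) of Ref. [2] has the form $I(U;Y_k|Y_{k+1},V)$, where $U$ and $V$ consist of variables later than time $k$. By the chain rule and the Markov property, it is at most $I(Z_{k+1};Y_k|Y_{k+1})=B$. Thus all these quantities are small in our examples.

**Distances.** We use the relative entropy rate between two chains,

$$R(\mu\|\nu):=\sum_{z,z'}\mu(z,z')\ln\frac{\mu(z'|z)}{\nu(z'|z)},\qquad \mathcal D(\mu):=\inf_r\inf_{\nu\in\mathcal H_r}R(\mu\|\nu),\tag{3}$$

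where $R=\infty$ unless the support of $\nu$ contains that of $\mu$. We also use the total variation distance $\|\mu-\nu\|:=\frac12\sum|\mu-\nu|$. For $r\ge q$, we define

$$d_r(\mu):=\inf_{\nu\in\mathcal H_r}\|\mu-\nu\|,\qquad \omega_{q,r}(\epsilon):=\sup\{d_r(\mu):\mu\in\mathcal M_q,\ B(\mu)\le\epsilon\}.\tag{4}$$

The model $\nu$ may change both transition probabilities, introduce feedback, and add states to $\mathcal Y$. The function $\omega_{q,r}$ is the best bound on the distance that BTE can provide.

As a benchmark, suppose that correlated noises are allowed. For arbitrary pair laws we have

$$R(\mu\|\nu)\ge B(\mu)\qquad\text{whenever }B(\nu)=0.\tag{5}$$

If $\mu$ is positive on a product set, some pair law $\nu$ attains equality. Moreover, every $\mu$ is within total variation $\sqrt{B(\mu)/2}$ of a pair law with zero BTE. These are time-reversed forms of standard facts [8, 9], and we recall their proofs in the Supplementary Information (SI). We now require the model to satisfy Eq. (1).

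**A sensor far from every hidden Markov dynamics.** Let both systems take values in an abelian group of order $q$, and consider

$$X'=X+\xi,\qquad Y'=Y+X+\zeta.\tag{6}$$

The noises $\xi$ and $\zeta$ are independent with a common law $\sigma$, and $(X,Y)$ is uniform. The signal $\mathcal X$ is a random walk, and the sensor $\mathcal Y$ accumulates noisy readings of it. For every $\sigma$, we have (see Method)

$$B=\ln q-H(\xi-\zeta),\qquad \mathcal D=T=\ln q-H(\xi),\tag{7}$$

where $H$ is the Shannon entropy. Thus the distance equals the *forward* transfer entropy. A nearest hidden Markov dynamics is obtained by disconnecting the sensor completely.

For each prime power $m$ and $q=m^2+m+1$, there is a choice of $\sigma$ for which

$$B\le\frac{\ln(m+1)}{m+1},\qquad \mathcal D=\ln\frac q{m+1}=\frac12\ln q-o(1).\tag{8}$$

Every $\mu\in\mathcal M_q$ satisfies $\mathcal D(\mu)\le\ln q$. Hence BTE can tend to zero while the distance is asymptotically at least half of the largest possible value.

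**Two states.** We next keep the states of $\mathcal X$ fixed. There are absolute constants $c,C>0$ such that, for all sufficiently small $\epsilon>0$,

$$\frac{c}{\ln(1/\epsilon)}\le\omega_{2,2}(\epsilon)\le\frac{C}{\ln(1/\epsilon)}.\tag{9}$$

The upper bound holds for any number of states of $\mathcal Y$ and needs no mixing or positivity assumption. It justifies the interpretation of Ref. [2] for a binary system. The lower bound shows that, in the worst case, BTE must be exponentially small in $1/d$ to guarantee a distance $d$.

**Three or more states.** For each $q\ge3$, there are constants $\Delta_q,C_q>0$ with the following property. For every even $n\ge10$, some $\mu_n\in\mathcal M_q$, in which $\mathcal Y$ has at most $C_qn^2$ states, satisfies

$$B(\mu_n)\le\frac{C_q}{n^2},\qquad d_q(\mu_n)\ge\Delta_q.\tag{10}$$

Therefore $\omega_{q,q}(\epsilon)\ge\Delta_q$ for every $\epsilon>0$. The growth of $\mathcal Y$ is necessary. If both state spaces are fixed, compactness and the continuity of $B$ show that $B\to0$ implies $d_q\to0$.

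One might try to repair BTE by adding other informational terms. However, there is also $\mu_n^0\in\mathcal H_q$ such that every finite set $U$ of the variables $X_1,Y_1,X_2,Y_2,\dots$ satisfies

$$\big|H_{\mu_n}(U)-H_{\mu_n^0}(U)\big|\le C_q\,|U|\,\frac{\ln n}{n}.\tag{11}$$

Consider any fixed finite linear combination of joint entropies and of the entropy rates of $\mathcal X$, $\mathcal Y$ and the composite system. If it vanishes on $\mathcal H_q$, then by Eq. (11) it tends to zero along $\mu_n$. No such measure can certify that $d_q$ is small.

**Additional states.** Finally, we allow the model to give $\mathcal X$ new states. There is an absolute constant $C$ such that, for all $q\ge2$ and $\epsilon>0$,

$$\omega_{q,r}(\epsilon)\ge\frac1{32}\min\{1,(q\epsilon)^{1/2}\}\quad(r\ge q),\qquad \omega_{q,r}(\epsilon)\le C(q\epsilon)^{1/3}\quad(r\ge3q).\tag{12}$$

For $r\ge3q$, the worst-case distance therefore tends to zero if and only if $q\epsilon\to0$. No number of additional states removes the factor $q$.

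## Discussion

BTE detects the hidden Markov condition exactly, and it measures the distance to that condition when the model may have correlated noises. Equations (8)–(12) show how much of this interpretation survives with independent noises. They do not affect the thermodynamic and gambling inequalities of Ref. [2]. They show that a very small one-step loss $B$ need not be removable by a small adjustment of the two systems. The instability known for quantum Markov chains [8, 10] thus has a classical counterpart, in which one of the systems needs only three states.

We note the limits of these results. They concern simultaneous updates in discrete time, and we make no claim about the continuous limit. The model may add states, but it may not split a state into hidden substates that are summed out before the comparison. Equations (9) and (10) concern total variation, not the rate $R$, and the constant $\Delta_q$ in our proof is small.

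Three quantitative questions remain open. We have not determined the best constant between $\frac12$ and $1$ in Eq. (8), or the best exponent between $\frac13$ and $\frac12$ in Eq. (12). We also do not know the smallest $r$ for which $\omega_{q,r}(\epsilon)\to0$ when $q\ge3$. It lies between $q+1$ and $3q$.

## Method

**The outline of the derivation of Eq. (7).** We compare Eq. (6) with an auxiliary chain in which $\zeta=\xi$. A model with independent noises has the same mean log-likelihood for both chains. The auxiliary chain has the maximal BTE $\ln q$, so Eq. (5) forces this log-likelihood to be low (Supplementary note 1). The idea of changing the correlation of two outputs while keeping their marginals is Sato's, from the theory of broadcast channels [14].

**The outline of the derivation of the lower bounds (9) and (10).** In a hidden Markov dynamics, the law of $X'$ given $Y'=y'$ is a linear image of the law of $X$ given $(y,y')$. The linear map depends only on $y$. Each state $y$ therefore imposes an exact geometric condition on its successors.

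For $q=2$, we arrange $n$ such conditions that are consistent only up to an error $2^{-n}$ (note 2). For $q\ge3$, we impose collinearity on many nearly collinear triples and show that a fixed fraction of the conditions must fail (note 3). The last step is in the spirit of the self-correction argument of Blum, Luby and Rubinfeld [15].

**The outline of the derivation of the upper bound (9) and of Eq. (12).** We first show that a partially defined model can be completed with new states of $\mathcal Y$ (note 4). For $q=2$, we round the conditional laws to a randomly shifted grid, as in the shifting method of Ref. [16], and also choose the mesh at random (note 5). For Eq. (12), new states of $\mathcal X$ carry the corrections, and the lower bound uses the sensor (6) again (note 6).

## Supplementary Information

We use standard properties of the relative entropy $D_{\rm KL}$ (see, e.g., Ref. [17]), including

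$$\max\Big\{2\|p-\lambda\|^2,\ \sum_x\big(\sqrt{p(x)}-\sqrt{\lambda(x)}\big)^2\Big\}\le D_{\rm KL}(p\|\lambda)\le\sum_x\frac{(p(x)-\lambda(x))^2}{\lambda(x)}.\tag{S1}$$

Conditional laws on events of probability zero are chosen arbitrarily. We write $\langle\cdots\rangle$ for an average and $t_+=\max\{t,0\}$.

**Supplementary note 1 | Detailed derivation of Eqs. (5), (7) and (8).**

*The benchmark.* Since $Z$ and $Z'$ have equal marginals under each pair law, $R(\mu\|\nu)=\langle\ln[\mu(z|z')/\nu(z|z')]\rangle_\mu$. If $B(\nu)=0$, then $\nu(y|x',y')=\nu(y|y')$. Summing out $x$ by the data processing inequality gives

$$R(\mu\|\nu)\ge\left\langle\ln\frac{\mu(y|x',y')}{\nu(y|y')}\right\rangle_\mu\ge B(\mu).$$

For positive $\mu$, equality holds for the stationary chain with backward transition probability $\mu(y|y')\mu(x|y,x',y')$.

For total variation, keep $(X,Y,Y')$ and modify $X'$ using a maximal coupling of $\mu(x'|y,y')$ with $\mu(x'|y')$. This preserves the law of $Z'$ and makes BTE zero. By Eq. (S1) and Jensen's inequality, it changes $X'$ with probability at most $\sqrt{B/2}$.

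*The sensor.* Let $\mu$ be the law (6). For fixed noises, both $(X',Y')$ and $(Y,Y')$ are uniform. Hence $\mu$ is a pair law, and $(Y,Y')$ is independent of $(\xi,\zeta)$. Since $X'=Y'-Y+\xi-\zeta$, we obtain

$$B=H(X'|Y')-H(X'|Y,Y')=\ln q-H(\xi-\zeta),\qquad T=\ln q-H(\xi).$$

Let $\kappa$ be the pair law obtained by setting $\zeta=\xi$. The same calculation gives $B(\kappa)=\ln q$. The support of $\kappa$ lies in that of $\mu$. The two laws have the same marginal on $(X,Y,X')$, and the same marginal on $(X,Y,Y')$.

Take $\nu\in\mathcal H_r$ with $R(\mu\|\nu)<\infty$. By Eq. (1), $\ln\nu(z'|z)$ is a function of $(x,y,x')$ plus a function of $(x,y,y')$. It therefore has the same mean under $\mu$ and $\kappa$. The entropy $H(Z'|Z)$ is $2H(\xi)$ under $\mu$ and $H(\xi)$ under $\kappa$. Thus Eq. (5) gives

$$R(\mu\|\nu)=R(\kappa\|\nu)-H(\xi)\ge\ln q-H(\xi).$$

The model in which $\zeta$ is uniform belongs to $\mathcal H_q$ and attains equality. This proves Eq. (7).

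Singer's theorem [13] states that, for each prime power $m$, the cyclic group of order $q=m^2+m+1$ has a subset $S$ of size $m+1$ such that each nonzero element is a difference of two elements of $S$ in exactly one way. Let $\sigma$ be uniform on $S$. Then $\xi-\zeta$ is zero with probability $(m+1)^{-1}$ and takes each other value with probability $(m+1)^{-2}$. Hence

$$H(\xi-\zeta)=2\ln(m+1)-\frac{\ln(m+1)}{m+1},$$

and $q\le(m+1)^2$ gives Eq. (8).

Finally, for any $\mu\in\mathcal M_q$, consider the model that draws $X'$ uniformly and mixes $P^{\mathcal Y}$ with a uniform law of weight $s>0$. It is positive, has zero BTE, and satisfies $R\le\ln q-\ln(1-s)$. Letting $s\to0$ gives $\mathcal D\le\ln q$.

**Supplementary note 2 | Test dynamics and the lower bound in Eq. (9).**

*Test dynamics.* We divide the states of $\mathcal Y$ into *point states* and $N$ *tests*. A test $e$ is specified by:

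- a list $v_1,\dots,v_K$ of distinct point states;
- a $K\times q$ stochastic matrix $\beta_e$ whose rows average to the uniform vector;
- a $q\times q$ stochastic matrix $A_e$.

From a point state, $Y'$ is a uniformly chosen test and $X'$ is independently uniform. From the state $(x,e)$, we choose $Y'=v_s$ with probability $(q/K)\beta_e(s,x)$ and independently draw $X'$ from $A_e(x,\cdot)$.

In the stationary law $\mu\in\mathcal M_q$, each test has probability $1/(2N)$, and $X$ is uniform given the test. Thus $\mu(Y=e,Y'=v_s)=1/(2NK)$. Given this event, the laws of $X$ and $X'$ are the $s$-th rows of $\beta_e$ and $\beta_eA_e$.

Suppose that the point states have probability vectors $\lambda(v)$, with entries bounded away from zero. Suppose also that the $s$-th row of $\beta_eA_e$ is always within $\epsilon_0$ of $\lambda(v_s)$. Then

$$B(\mu)=O(\epsilon_0^2).\tag{S2}$$

Indeed, $B\le\langle D_{\rm KL}(\mu(X'=\cdot\,|y,y')\|\lambda(y'))\rangle$ for any family $\lambda$. We take $\lambda(e)$ uniform on tests and use Eq. (S1).

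*Consequences for a nearby model.* Let $\nu\in\mathcal H_q$, $d=\|\mu-\nu\|$ and $0<\eta<1/K$. Call $e$ *intact* if

$$\sum_{x,x',y'}|\mu(x,e,x',y')-\nu(x,e,x',y')|\le\frac{\eta}{2N}.$$

The fraction of tests that are not intact is at most $4d/\eta$.

For an intact test, $\nu(e,v_s)>0$. The laws of $(X,X')$ given $(e,v_s)$ under $\mu$ and $\nu$ differ by at most $2K\eta$ in the $\ell^1$ norm. Put $\Lambda(v):=\nu(X'=\cdot\,|Y'=v)$. Let $\Lambda_e$ have rows $\Lambda(v_s)$, and let $\tilde\beta_e$ have rows $\nu(X=\cdot\,|e,v_s)$. Equation (1) and $B(\nu)=0$ give

$$\Lambda_e=\tilde\beta_e\tilde A_e,\qquad |\tilde\beta_e-\beta_e|\le2K\eta,\qquad|\Lambda_e-\beta_eA_e|\le2K\eta,\tag{S3}$$

where $\tilde A_e(x,x')=\nu(x'|x,e)$ and the inequalities hold entrywise.

*The binary example.* Label the states of $\mathcal X$ by $0,1$ and identify a law with its probability of $1$. For $n\ge2$, take point states $0,\dots,n$ with

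$$\lambda_i=\tfrac12+\tfrac14\left(-\tfrac12\right)^i,\qquad\text{so that }\lambda_{i+2}=\tfrac12(\lambda_i+\lambda_{i+1}).$$

For $0\le i\le n-2$, test $i$ has the list $(i,i+1,i+2)$, $\beta=(0,1,\frac12)$ and $A=(\lambda_i,\lambda_{i+1})$. These tests reproduce $\lambda$ exactly. One further test has the list $(n-2,n-1,n)$, $\beta=(\frac12,0,1)$ and $A=(\frac12,\frac12)$. Its error is at most $2^{-n}$, so $B=O(4^{-n})$.

Take $\eta=1/100$ and suppose that all $n$ tests are intact. In each test, the three values of $\tilde\beta$ are distinct and ordered as those of $\beta$. By Eq. (S3), the three values of $\Lambda$ are their images under an affine map. So either all three are equal, or the state with $\beta=\frac12$ has a value strictly between the other two.

The two tests on $(n-2,n-1,n)$ put different states in the middle. Hence $\Lambda(n-2)=\Lambda(n-1)=\Lambda(n)$. Going backward through the tests, all $\Lambda(i)$ are equal. But $\Lambda(0)$ and $\Lambda(1)$ are within $0.06$ of $3/4$ and $3/8$, a contradiction.

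Some test is therefore not intact, and $d\ge1/(400n)$. Taking $n$ of order $\ln(1/\epsilon)$ proves the lower bound in Eq. (9).

**Supplementary note 3 | Detailed derivation of Eqs. (10) and (11).**

In this note, constants depend only on $q\ge3$.

*The configuration.* Consider the points

$$a_i=\left(-1,\tfrac in\right),\quad b_l=\left(0,\tfrac l{2n}\right),\quad c_j=\left(1,-\tfrac jn\right),\quad a_\pm=(-1,\pm2),\quad c_\pm=(1,\pm2),$$

where $1\le i,j\le n$ and $-n<l\le n$. Each *cell* $(i,j)$ carries four triples,

$$(a_-,a_i,a_+),\quad(c_-,c_j,c_+),\quad(a_i,b_{i-j},c_j),\quad(a_i,b_{i-j+1},c_j).\tag{S4}$$

In each of the first three triples $(P_1,P_2,P_3)$, we have $P_2=(1-\alpha)P_1+\alpha P_3$ for some $\alpha\in(0,1)$. In the fourth, this holds with $\alpha=\frac12$ up to an error $1/(2n)$.

*The tests.* Let $u\in\mathbb R^q$ be the uniform row vector. Fix an injective affine map $J$ from the plane to the vectors of sum one, with $J([-2,2]^2)$ sufficiently close to $u$. This is where we need $q\ge3$. Represent each point $P$ by $q$ point states, all with $\lambda=J(P)$. A triple then gives a list of $K=3q$ states.

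Let $M$ have the rows $J(P_1)$, $J((1-\alpha)P_1+\alpha P_3)$ and $J(P_3)$, each repeated $q$ times. Since the rows are collinear,

$$M=\mathbf 1\bar m+f_1m.$$

Here $\mathbf 1$ is a column of ones, $\bar m$ is the mean row, $f_1\perp\mathbf 1$ is a unit column depending only on $\alpha$, and $m$ is a bounded multiple of $J(P_3)-J(P_1)$.

Extend $f_1$ to orthonormal columns $f_1,\dots,f_{2q-3}\perp\mathbf 1$, again depending only on $\alpha$. Fix orthonormal rows $h_1,\dots,h_{q-1}\in\mathbb R^q$ of sum zero. We define two tests on this list by

$$\beta^{(1)}=\mathbf 1u+\frac1{2q}\Big(f_1h_1+\sum_{s=2}^{q-1}f_sh_s\Big),\qquad \beta^{(2)}=\mathbf 1u+\frac1{2q}\Big(f_1h_1+\sum_{s=2}^{q-1}f_{s+q-2}h_s\Big),$$

both with $A=\mathbf 1\bar m+2q\,h_1^{\mathsf T}m$.

Each bracket has operator norm one. Hence both matrices $\beta$ are stochastic, and their rows average to $u$. The matrix $A$ is stochastic by the choice of $J$, and $\beta^{(1)}A=\beta^{(2)}A=M$. Let $\mu_n$ be the test dynamics with these $8n^2$ tests, counting tests from different cells as distinct. Equation (S2) gives $B(\mu_n)=O(n^{-2})$.

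*Intact tests force exact collinearity.* The block matrix $[\beta^{(1)}\ \beta^{(2)}]$ has rank $2q-2$, and its nonzero singular values depend only on $q$. Take $\nu\in\mathcal H_q$ and suppose that both tests of a triple are intact. For sufficiently small $\eta=\eta(q)$, Eq. (S3) shows that $[\tilde\beta^{(1)}\ \tilde\beta^{(2)}]$ has rank at least $2q-2$.

The column spaces of $\tilde\beta^{(1)}$ and $\tilde\beta^{(2)}$ each have dimension at most $q$. Their intersection thus has dimension at most two. The two tests share the matrix $\Lambda_e$, whose columns lie in this intersection. So $\Lambda_e$ has rank at most two. Its rows sum to one, and are therefore collinear.

Fix an affine left inverse $L$ of $J$. Put $\hat P:=L(\Lambda(v))$, where $v$ is the first state representing $P$. After reducing $\eta$, we conclude from Eq. (S3) and $n\ge10$ that $\hat P_1,\hat P_2,\hat P_3$ are collinear and satisfy $|\hat P_s-P_s|\le1/10$.

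*A fixed fraction of cells must fail.* Call a cell *good* if all its eight tests are intact, and let $\theta$ be the fraction of bad cells. Then $\theta\le32\|\mu_n-\nu\|/\eta$. We assume $\theta<1/20$ and derive a contradiction.

Since a good cell exists, $\hat a_\pm$ and $\hat c_\pm$ are within $1/10$ of $a_\pm$ and $c_\pm$. They determine lines $\ell_a$ and $\ell_c$. For a good cell $(i,j)$, we have $\hat a_i\in\ell_a$ and $\hat c_j\in\ell_c$. The points $\hat b_{i-j}$ and $\hat b_{i-j+1}$ lie on neither line. Indeed, their first coordinates are within $1/10$ of zero, while those of the two lines at the same heights are within $1/10$ of $\mp1$.

Suppose that two transversal triples from good cells, $(a_i,b_l,c_j)$ and $(a_{i'},b_l,c_{j'})$, share their middle point. A line through $\hat b_l$ meets each of $\ell_a$ and $\ell_c$ at most once. Hence

$$\hat a_i=\hat a_{i'}\iff\hat c_j=\hat c_{j'}.\tag{S5}$$

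We use this fact twice.

First, if $(i,j)$ and $(i+1,j)$ are good, then Eq. (S5) with $l=i-j+1$ gives $\hat a_i=\hat a_{i+1}$. So whenever $\hat a_i\ne\hat a_{i+1}$, rows $i$ and $i+1$ together contain at least $n$ bad cells. There are at most $2\theta n$ such indices $i$.

For integers $0\le t\le n/2$, let $\rho(t)$ be the fraction of $i\le n/2$ with $\hat a_i\ne\hat a_{i+t}$. We have just shown that

$$\rho(0)=0,\qquad\rho(t+1)\le\rho(t)+4\theta.\tag{S6}$$

Second, define $\rho'(t)$ in the same way from the points $\hat c_j$. Choose $i,j\le n/2$ independently and uniformly. The cells $(i,j)$ and $(i+t,j+t)$ are both good with probability at least $1-8\theta$. In that case, Eq. (S5) with $l=i-j$ shows that the events $\hat a_i\ne\hat a_{i+t}$ and $\hat c_j\ne\hat c_{j+t}$ either both occur or both fail. These events are independent, so

$$\min\{\rho(t),1-\rho(t)\}\le\rho(t)[1-\rho'(t)]+[1-\rho(t)]\rho'(t)\le8\theta.\tag{S7}$$

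Since $12\theta<1-8\theta$, Eqs. (S6) and (S7) give $\rho(t)\le8\theta$ for all $t$ by induction.

On the other hand, at most $\theta n$ rows have no good cell. If rows $i$ and $i+n/2$ both have one, then $|\hat a_i-\hat a_{i+n/2}|\ge\frac12-\frac2{10}>0$. Thus $\rho(n/2)\ge1-2\theta>8\theta$, a contradiction. We conclude that $\theta\ge1/20$, which proves Eq. (10) with $\Delta_q=\eta/640$.

*Comparison of entropies.* Define $\mu_n^0$ by replacing $b_{i-j+1}$ with $b_{i-j}$ in the fourth triple of Eq. (S4), keeping all test labels and matrices. Every test is now exact, so $\mu_n^0\in\mathcal H_q$.

Given the parity of the times at which $\mathcal Y$ is a test, both processes consist of independent blocks $(X,Y,X',Y')$, where $Y$ is a test. We compare the entropies of subsets of one block.

- A subset that omits $Y'$ has the same law in both processes.
- A subset containing both $Y$ and $Y'$ has the same entropy, because given $Y$ we have only relabeled $Y'$.
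- The laws of $(X,X',Y')$ differ by $O(1/n)$ in total variation.

For the last claim, only the middle points of the fourth triples matter. Match cell $(i,j)$ of $\mu_n$ with cell $(i+1,j)$ of $\mu_n^0$. Their fourth triples have the same middle point and the same matrices $\beta$, and their matrices $A$ differ by $O(1/n)$. The unmatched cells have total probability $O(1/n)$.

The triple $(X,X',Y')$ takes $O(n)$ values. By the continuity bound for entropy [17], the entropies of its subsets differ by $O(n^{-1}\ln n)$.

If $U$ contains some $Y_k$, it determines the parity, and $H(U)=\ln2+H(U|\text{parity})$. Summing over at most $|U|$ blocks gives Eq. (11). If $U$ contains no $Y_k$, its law is the same in both processes.

**Supplementary note 4 | Completion of a partial model.**

Let $w$ be the law of $Y$ under $\mu$. Suppose that we have probability vectors $\Lambda_y$ on $r$ symbols, $r\times r$ stochastic matrices $\tilde A_y$, and weights $g(x,y,y')\ge0$. Put $F(y,y')=\sum_xg(x,y,y')$, and assume that

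$$\sum_xg(x,y,y')\tilde A_y(x,\cdot)=F(y,y')\Lambda_{y'},\qquad \sum_{y'}g(x,y,y')\le w(y)\Lambda_y(x),\qquad F(y,y')\le\mu(y,y').\tag{S8}$$

With $\nu_0(x,y,x',y'):=g(x,y,y')\tilde A_y(x,x')$, we claim that

$$d_r(\mu)\le3\sum(\mu-\nu_0)_+.\tag{S9}$$

Let $\gamma=1-\sum\nu_0$, so that $0\le\gamma\le\sum(\mu-\nu_0)_+$. The unused outflow and the missing inflow are

$$\ell(x,y)=w(y)\Lambda_y(x)-\sum_{y'}g(x,y,y'),\qquad m(y')=w(y')-\sum_yF(y,y').$$

Both are nonnegative and have total mass $\gamma$. If $\gamma>0$, we add new states $y^+$ and $y^-$ for every $y$, and add the following transitions to $\nu_0$.

1. From $(x,y)$, send mass $\ell(x,y)$ to $y^+$, drawing $X'$ from $\tilde A_y(x,\cdot)$.
2. Send all mass at $y^+$ to the states $v^-$, in the proportions $m(v)/\gamma$, with $X'=1$.
3. Send all mass at $v^-$ to $v$, drawing $X'$ from $\Lambda_v$.

At $(x,y)$, inflow and outflow both equal $w(y)\Lambda_y(x)$. They also balance at the new states. Dividing by the total mass $1+2\gamma$ gives a pair law $\nu$ that satisfies Eq. (1).

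On arrival at an old state $v$, the law of $X'$ is $\Lambda_v$ for every predecessor. Each $y^+$ has only one predecessor in $\mathcal Y$, and $X'=1$ on arrival at $v^-$. Hence $\nu\in\mathcal H_r$. Finally, $\nu\ge\nu_0/(1+2\gamma)$ gives $\|\mu-\nu\|\le\sum(\mu-\nu_0)_++2\gamma$, which proves Eq. (S9).

**Supplementary note 5 | Detailed derivation of the upper bound in Eq. (9).**

Let $\mu\in\mathcal M_2$ have $B\le\epsilon$, with $x\in\{0,1\}$. Put

$$\lambda_y=\mu(X=1|Y=y),\qquad\beta_{yy'}=\mu(X=1|y,y').$$

Let $A_y$ be the affine function on $\mathbb R$ with $A_y(x)=P^{\mathcal X}(1|x,y)$ for $x=0,1$, and let $s_y$ be its slope. Equation (1) gives $\mu(X'=1|y,y')=A_y(\beta_{yy'})$, and stationarity gives $\mu(X'=1|Y'=y')=\lambda_{y'}$.

Set $\delta=\epsilon^{1/8}\le1/4$. Call $(y,y')$ *typical* if $|\lambda_{y'}-A_y(\beta_{yy'})|\le\delta^3$. By Eq. (S1) and Markov's inequality, the other pairs have probability at most $\delta^2/2$.

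Choose $\tau\in[\delta^3,\delta^2]$ with density $1/(\tau\ln(1/\delta))$. Let $[t]$ be the point nearest to $t$ in a uniformly shifted grid of mesh $\tau$. Given $\tau$, the probability that $[t]\ne[t']$ is at most $|t-t'|/\tau$. Put $\phi(t)=\delta+(1-2\delta)t$ and $\Lambda_y=\phi([\lambda_y])$. Then

$$\Lambda_y\ge(1-2\delta)\lambda_y,\qquad1-\Lambda_y\ge(1-2\delta)(1-\lambda_y).\tag{S10}$$

We distinguish two cases according to $v_y:=|s_y|\min\{\lambda_y,1-\lambda_y\}$. We set $g=0$ wherever it is not specified, and write $\tilde A_y(x)$ for the probability that $X'=1$.

*The case $v_y\le\tau$.* Let $a_y=A_y(\lambda_y)$, and take the constant $\tilde A_y=\phi([a_y])$. For typical pairs with $[\lambda_{y'}]=[a_y]$, put $g=(1-2\delta)\mu(x,y,y')$. Equation (S8) follows from Eq. (S10).

Given $Y=y$, Jensen's inequality gives

$$\langle|A_y(\beta_{yY'})-a_y|\rangle\le\langle|A_y(X)-a_y|\rangle\le2v_y.$$

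Averaged over the shift, the typical pairs that we omit therefore have conditional probability at most $(2v_y+\delta^3)/\tau$. Also, $\langle|\tilde A_y(X)-A_y(X)|\rangle=O(\delta)$.

*The case $v_y>\tau$.* Put $\rho=2\tau/|s_y|$ and $c=(1-2\delta)/(1+4\tau/v_y)$. For a typical pair, the number $b=A_y^{-1}([\lambda_{y'}])$ satisfies $|b-\beta_{yy'}|\le\rho$. Define

$$g(1,y,y')=c\,\mu(y,y')(b+\rho),\qquad g(0,y,y')=c\,\mu(y,y')(1-b+\rho),$$

$$\tilde A_y(1)=\phi(A_y(1+\rho)),\qquad\tilde A_y(0)=\phi(A_y(-\rho)).$$

Since $|s_y|\rho=2\tau\le\delta$, the last two numbers lie in $[0,1]$ and are within $O(\delta)$ of $A_y(1)$ and $A_y(0)$.

The mean of $1+\rho$ and $-\rho$ with weights $g(1,y,y')$ and $g(0,y,y')$ is exactly $b$. Since $\phi\circ A_y$ is affine, the first condition in Eq. (S8) holds. For the second condition,

$$\sum_{y'}g(1,y,y')\le c\,w(y)(\lambda_y+2\rho)\le(1-2\delta)w(y)\lambda_y\le w(y)\Lambda_y,$$

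and the case $x=0$ is the same with $1-\lambda_y$ and $1-\Lambda_y$. The third condition holds because $c(1+2\rho)\le1$. Moreover, $g\ge c\,\mu(x,y,y')$ on typical pairs, and $1-c\le2\delta+4\tau/v_y$.

*The total error.* Given $\tau$, the average of $\sum(\mu-\nu_0)_+$ over the shift is at most

$$O(\delta)+\sum_{y:\,v_y\le\tau}w(y)\frac{2v_y+\delta^3}{\tau}+\sum_{y:\,v_y>\tau}w(y)\frac{4\tau}{v_y}.$$

For every $v>0$,

$$\int_v^\infty\frac{2v}{\tau^2}\,d\tau+\int_{\delta^3}^\infty\frac{\delta^3}{\tau^2}\,d\tau+\int_0^v\frac4v\,d\tau=7,$$

and only the middle term is needed for $v=0$. Hence some grid gives $\sum(\mu-\nu_0)_+\le O(\delta)+7/\ln(1/\delta)$. By Eq. (S9),

$$d_2(\mu)\le\frac{168}{\ln(1/\epsilon)}+O(\epsilon^{1/8}).$$

**Supplementary note 6 | Detailed derivation of Eq. (12).**

*The lower bound.* By Bertrand's postulate, there is a prime $p$ with $q/2<p\le q$. Let $\mu$ be the sensor (6) on $\mathbb Z_p$, with $\sigma=(1+\delta\chi)/p$ and $0<\delta\le1$. Here $\chi$ is the Legendre symbol for odd $p$, and $\chi(a)=(-1)^a$ for $p=2$.

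The law of $\xi-\zeta$ is $p^{-1}+\delta^2p^{-2}\sum_a\chi(a)\chi(a+t)$. For odd $p$, the sum is $p-1$ at $t=0$ and $-1$ otherwise. For $p=2$, it is $2$ at $t=0$ and $-2$ at $t=1$. In both cases, using Eqs. (7) and (S1),

$$B(\mu)\le\frac{2\delta^4}{p}\le\frac{4\delta^4}q,\qquad p\sum_a\sigma(a)^2\ge1+\frac{\delta^2}2.\tag{S11}$$

Take $\nu\in\mathcal H_r$ and put $d=\|\mu-\nu\|$. On the support of $\mu$, define

$$f_1=\min\left\{1,\frac{\nu(x'|x,y)}{\mu(x'|x,y)}\right\},\quad f_2=\min\left\{1,\frac{\nu(x,y,y')}{\mu(x,y,y')}\right\},\quad f_3=\min\left\{1,\frac{\mu(y,y')}{\nu(y,y')}\right\},$$

with $f_3=1$ if $\nu(y,y')=0$. Under $\mu$, the means of $1-f_1$, $1-f_2$ and $1-f_3$ are at most $2d$, $d$ and $d$. The first bound follows from the triangle inequality, comparing both $\mu(x,y,x')$ and $\mu(x,y)\nu(x'|x,y)$ with $\nu(x,y,x')$. These means are the same under the auxiliary law $\kappa$ of note 1.

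For $y,y'\in\mathbb Z_p$, set $x'=y'-y$, as holds under $\kappa$. If $\nu(y,y')>0$, then $B(\nu)=0$ and Eq. (1) give

$$\nu(x'|y')=\frac{\sum_x\nu(x,y,y')\,\nu(x'|x,y)}{\nu(y,y')}\ge\sum_{x\in\mathbb Z_p}f_1f_2f_3\,\sigma(x'-x)^2.$$

If $\nu(y,y')=0$, the right side vanishes, so it is still at most $\nu(x'|y')$. As $y$ varies with $y'$ fixed, $x'$ runs through $\mathbb Z_p$ once. We sum over $y$, average over $y'$, and use $p\sigma\le2$ to obtain

$$1\ge\langle p\,\sigma(\xi)f_1f_2f_3\rangle_\kappa\ge p\sum_a\sigma(a)^2-8d.$$

By Eq. (S11), $d\ge\delta^2/16$. The choice $\delta^4=\min\{1,q\epsilon/4\}$ proves the lower bound.

*The upper bound.* Let $\mu\in\mathcal M_q$ have $B\le\epsilon$. We may assume $r=3q$ and $\delta:=(q\epsilon)^{1/3}<1$. Consider the probability vectors

$$\lambda_y=\mu(X=\cdot\,|Y=y),\qquad a_y=\mu(X'=\cdot\,|Y=y),\qquad p_{yy'}=\mu(X'=\cdot\,|y,y').$$

Call $(y,y')$ *typical* if $h^2:=\sum_x(\sqrt{p_{yy'}(x)}-\sqrt{\lambda_{y'}(x)})^2\le\delta^2/q$. By Eq. (S1), the other pairs have probability at most $\delta$. For a typical pair, we have entrywise

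$$|p_{yy'}-\lambda_{y'}|\le h\big(2\sqrt{p_{yy'}}+h\big)\le\delta p_{yy'}+2\delta/q.$$

The correction $u_{yy'}:=\lambda_{y'}+2\delta/q-(1-\delta)p_{yy'}$ therefore has total mass $3\delta$ and satisfies

$$0\le u_{yy'}\le2\delta p_{yy'}+4\delta/q.\tag{S12}$$

We add $2q$ new symbols to $\mathcal X$. For each $y$, assign $n_y(x)=\lfloor qa_y(x)\rfloor+1$ of them to each old symbol $x$. The assigned sets can be disjoint because $\sum_xn_y(x)\le2q$.

Put $W=1+14\delta$. Let $\Lambda_y$ equal $(\lambda_y+2\delta/q)/W$ on the old symbols and $6\delta/(qW)$ on each new symbol. With probability $12\delta/W$, the matrix $\tilde A_y$ outputs a uniformly chosen new symbol. Otherwise, an old symbol follows $P^{\mathcal X}$, and a new symbol goes to the old symbol to which it is assigned (arbitrarily, if it is unassigned).

For typical pairs, an old symbol $x$, and each new symbol $\bar x$ assigned to $x$, put

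$$g(x,y,y')=\frac{1-\delta}{W}\mu(x,y,y'),\qquad g(\bar x,y,y')=\frac{\mu(y,y')\,u_{yy'}(x)}{W\,n_y(x)}.$$

All other weights are zero. On typical pairs, $F=(1+2\delta)\mu(y,y')/W$, which gives the third condition in Eq. (S8). The first condition follows from $(1-\delta)p_{yy'}+u_{yy'}=\lambda_{y'}+2\delta/q$. The second is immediate for old symbols. For new symbols, Eq. (S12) gives

$$\sum_{y'}g(\bar x,y,y')\le\frac{w(y)\,[2\delta a_y(x)+4\delta/q]}{W\,n_y(x)}\le w(y)\frac{6\delta}{qW}.$$

On typical pairs, $\nu_0\ge(1-\delta)(1+2\delta)W^{-2}\mu$. Hence $\sum(\mu-\nu_0)_+=O(\delta)$ with an absolute constant, and Eq. (S9) completes the proof.
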